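# THE BEST RATE FOR CONVEX *M*-TYPE SMOOTHING SPLINES WHEN THE ERRORS HAVE NO VARIANCE

Claude

*Autonomous unpublished manuscript*

A function in the unit ball of $W_2^q$ is observed at $n$ equispaced knots. The errors are i.i.d. with scale $n^{-s}$, and have a symmetric density with finite Fisher information and tails of order $|x|^{-1-\alpha}$, $0<\alpha<2$. We determine, in probability and up to factors $n^{o(1)}$, the best worst-case $L^2$ rate of $M$-type smoothing splines of fixed order $m\ge q$. All convex losses and all smoothing parameters are allowed, including those chosen from the data. This rate is slower than the minimax rate by a power of $n$ exactly when $(2q-1)/4<s<q-1/2+1/\alpha$. Its exponent is a piecewise linear function of $s$ with infinitely many corners. The main tools are a recursive bound on the force which an observation can exert on the spline, and an energy estimate whose weight depends on the solution.

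*Key words and phrases.* Smoothing splines, robust estimation, heavy tails, lower bounds.

**1. Introduction.** Suppose that a function $\theta$ on $[0,1]$ is observed through

$$z_i=\theta(t_i)+\sigma e_i,\qquad t_i=i/n,\quad 1\le i\le n,\tag{1.1}$$

where the $e_i$ are i.i.d., and that $\theta$ lies in $\Theta=\{\theta\in W_2^q:\int(\theta^{(q)})^2\le1\}$. An $M$-type smoothing spline of order $m\ge q$ (Huber, 1979) is a minimizer over $\xi\in W_2^m$ of

$$\frac1n\sum_{i=1}^n\rho(z_i-\xi(t_i))+\lambda\int_0^1\{\xi^{(m)}(t)\}^2\,dt,\tag{1.2}$$

where $\lambda>0$ and $\rho:\mathbb R\to\mathbb R$ is convex. We regard any estimate of scale as part of $\rho$.

Cox (1983) proved that, for smooth $\rho$, cubic and periodic splines of this kind converge at the least squares rate. He compared them with a linear spline fitted to pseudo data, and the comparison requires $n\lambda^{1/m}\to\infty$. He conjectured that the rates are optimal, and left the choice of scale and of $\lambda$ open. Cunningham, Eubank and Hsing (1991) allowed an estimated scale, and van de Geer (2002) treated Lipschitz losses. Kalogridis (2022, 2026) obtained the least squares rates for a wide class of nonsmooth convex losses, for derivatives, and in general reproducing kernel Hilbert spaces.

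These results are aimed at a fixed $\theta$ and a fixed error law, and then the best $\lambda$ satisfies Cox's condition easily. More precise measurements call for a smaller $\lambda$. This causes no difficulty for least squares: if $e_1$ has mean zero and finite variance, then for $q=m$ and any $\sigma\le1$ a suitable linear spline has squared error of order

$$(\sigma^2/n)^{2q/(2q+1)}+n^{-2q}\tag{1.3}$$

(see Ragozin, 1983). We ask how far the same can be achieved by a convex $\rho$ when $e_1$ has no variance. We put $\sigma=n^{-s}$, which is equivalent to fixing the error law and letting the radius of $\Theta$ grow.

Theorem 2.1 gives the answer, up to factors $n^{o(1)}$, for symmetric errors of tail index $\alpha<2$ with finite Fisher information. The minimax rate is still (1.3). Convex $M$-type splines attain it for $s\le(2q-1)/4$, which is exactly the range in which the optimal linear spline has $n\lambda^{1/m}\ge1$. For $(2q-1)/4<s<q-1/2+1/\alpha$ every one of them loses a power of $n$, even if $\rho$ and $\lambda$ are chosen by an oracle who knows both $\theta$ and the data. We find this power, and a loss which attains it. For example, take $m=q=2$, Cauchy errors and $\sigma=n^{-2}$. The minimax rate is $n^{-4}$, the best rate for convex $M$-type splines is

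$$n^{-16(10+\sqrt2)/49}\approx n^{-3.73},$$

and it is attained by a loss which is quadratic near zero and grows like $|x|^{4-2\sqrt2}$.

The source of these exponents can be described informally. Each observation pulls on the spline with a force that increases with its residual. To follow a bump in $\theta$ of height $a$, the spline must feel a certain force from residuals of size $a$. Every outlier of size $a$ then exerts the same force. It is resisted by its neighbors, whose residuals are smaller, and whose forces are limited for the same reason at a lower height. This gives a recursion, and each step of the recursion produces one corner in the exponent.

Other limitations of convex losses are known in linear regression. Chen, Koehler, Moitra and Yau (2020) use adversarial contamination and rare covariate values. Compton and Schramm (2026) rule out exact recovery in a planted model by a loss chosen independently of the sample. Hohage and Werner (2014) give upper bounds for regularization with the absolute loss under impulsive noise of small support. We know of no published lower bound for convex $M$-type smoothing splines which exceeds the minimax rate.

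Three matters are not treated. Our lower bound does not cover nonconvex losses, or an order $m$ that grows with $n$. Also, the loss in our upper bound depends on $\alpha$, $q$ and $\sigma$, and we do not discuss how to estimate it.

**2. Definitions and basic results.** The integers $1\le q\le m$ and the number $s\ge0$ are fixed, and $\sigma=n^{-s}$. The following is assumed throughout.

ASSUMPTION 1. The $e_i$ have a symmetric density $p$ with finite Fisher information. For some $\alpha\in(0,2)$, the function $(1+|x|)^{1+\alpha}p(x)$ is bounded away from $0$ and $\infty$.

Student's law with $\alpha$ degrees of freedom is an example. The letters $c,C$ denote positive constants independent of $n$ and $\theta$, and $f\lesssim g$ means $f\le C(\log n)^Cg$. All inequalities are asserted for large $n$. The *exponent* of a class of estimates is the supremum of those $\kappa$ for which some sequence from the class satisfies

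$$\sup_{\theta\in\Theta}P[\|\hat\theta-\theta\|_2^2>n^{-\kappa}]\to0.$$

A *convex $M$-type estimate* is any estimate which minimizes (1.2) for some convex $\rho$ and some $\lambda>0$. Both may depend on $n$ and on the data.

Put

$$\beta_0=\frac\alpha2,\qquad \beta_{j+1}=\alpha\,\frac{1+(2m-1)\beta_j}{4m+1-\beta_j},\qquad \gamma_j=\frac{1-\beta_j}{2m}.\tag{2.1}$$

The map taking $\beta_j$ to $\beta_{j+1}$ is increasing on $[0,1]$, is positive at $0$, and sends $1$ to $\beta_0$. Hence $\beta_j$ decreases strictly to a limit $\beta>0$. Correspondingly, $\gamma_j$ increases to $\gamma=(1-\beta)/2m$, which is the positive root of

$$2m\gamma^2+\{4m-1-(2m-1)\alpha\}\gamma=2-\alpha.\tag{2.2}$$

Let $\Gamma$ be the polygon with vertices $(x_0,y_0)=(0,1)$ and

$$\alpha x_{j+1}=2x_j+y_j+1,\qquad 2my_{j+1}=x_{j+1}-x_j+(2m-1)y_j.\tag{2.3}$$

The first edge has slope $\gamma_0$. The linear part of the affine map (2.3) sends $(1,\gamma_j)$ to $\alpha^{-1}(2+\gamma_j)(1,\gamma_{j+1})$. Thus $\Gamma$ is convex and unbounded, and the edge starting at $(x_j,y_j)$ has slope $\gamma_j$.

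The map (2.3) has positive determinant, fixes $(-1/(2-\alpha),0)$, and stretches the line of slope $\gamma$ through that point. It therefore preserves each side of this line. By (2.2), $\gamma<2-\alpha$, so $(0,1)$, and hence all of $\Gamma$, lies above the line. In particular $y>\gamma(x+\frac12)$ on $\Gamma$, and so $y/(2x+1)$ decreases strictly along $\Gamma$ to $\gamma/2$.

Now transform $\Gamma$ by

$$N=2x+y+1,\qquad \nu=(2x+1)/N,\qquad s=q\nu-1/(2N).\tag{2.4}$$

This is an invertible projective map, and both $s$ and $\nu$ increase strictly along $\Gamma$. The image is thus the graph of a piecewise linear function $\nu(s)$. Its vertices lie at

$$s_0=(2q-1)/4<s_1<s_2<\cdots\uparrow s_\infty=2q/(2+\gamma).$$

Put $s^*=q-\frac12+1/\alpha$, and complete the definition of $\nu$ as follows. On $[0,s_0]$ let $\nu(s)=(2s+1)/(2q+1)$. On $[s_\infty,s^*]$ let $\nu$ increase linearly from $2/(2+\gamma)$ to $1$. For $s\ge s^*$ let $\nu(s)=1$. Finally, put $\nu^\circ(s)=\min\{(2s+1)/(2q+1),1\}$.

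THEOREM 2.1. *Under Assumption 1, the following hold.*

(a) *The class of all estimates has exponent $2q\nu^\circ(s)$.*

(b) *The class of convex $M$-type estimates of order $m$ has exponent $2q\nu(s)$.*

(c) *We have $\nu(s)<\nu^\circ(s)$ if and only if $s_0<s<s^*$. The function $\nu$ has a corner at every $s_j$.*

REMARK. For $m=q=2$ and $\alpha=1$, the $\beta_j$ are $1/2,\ 5/17,\ 8/37,\ldots$, with limit $3-2\sqrt2$. The corners are at $s=3/4,\ 38/25,\ 53/31,\ldots$, where the exponents are $2,\ 16/5,\ 108/31,\ldots$. They accumulate at $s_\infty=8/(3+\sqrt2)$, and $s^*=5/2$.

In the proofs we divide all functions and data by $\sigma$, and stretch $[0,1]$ to $[0,n]$. The model becomes $z_i=\theta(i)+e_i$. With $\nu=\nu(s)$, define

$$L=n^{1-\nu},\qquad \eta=n^{s-q\nu},\qquad a=\eta(n/L)^{1/2}.$$

In these units $\Theta$ is given by $\int_0^n(\theta^{(q)})^2\le n\eta^2L^{-2q}$, and the squared error $n^{-2q\nu}$ becomes $n\eta^2=La^2$. Put

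$$\ell=\max(1,\eta^{-2}),\qquad a_0=(\eta^2\ell)^{1/(2-\alpha)}\ge1,\qquad a_j=a_0\ell^{x_j},$$

and for $u>0$ let

$$k_j(u)=\ell^{y_j}(u/a_j)^{\gamma_j},\qquad k_*(u)=\max\{\ell,\sup_jk_j(u)\},$$

$$\psi_j(u)=u/k_j(u)^{2m},\qquad \psi_*(u)=u/k_*(u)^{2m}.\tag{2.5}$$

Extend $\psi_*$ to an odd function, and put $k_*(0)=\ell$. This $\psi_*$ will be the optimal score function.

LEMMA 2.2. (a) *$\psi_j$ is a multiple of $u^{\beta_j}$, with $\psi_0(u)=\eta\ell^{1/2-2m}u^{\alpha/2}$ and $\psi_j(a_{j+1})=\psi_{j+1}(a_{j+1})$. The function $\psi_*$ is linear on $[0,a_0]$, and concave and increasing on $[0,\infty)$. Moreover, $\psi_*(u)u^{-\beta}$ is nondecreasing, and $\psi_*(u)u^{-\beta_1}$ is nonincreasing for $u\ge a_1$.*

(b) *If $k_j(u)u^2=\eta^2x^\alpha$, then*

$$\psi_{j+1}(x)=k_j(u)\psi_j(u),\tag{2.6}$$

*and $u\ge a_j$ if and only if $x\ge a_{j+1}$. Likewise, if $u\ge a_0$ and $k_*(u)u^2=\eta^2x^\alpha$, then $x\ge a_1$ and $\psi_*(x)=k_*(u)\psi_*(u)$.*

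(c) *$k_*(a)=L$. If $s_0<s<s^*$, then $a>a_0$, $\ell<L\le n^{1/2}$, and $n^{1/2}\eta\le n^{1/\alpha-c}$.*

PROOF. If $\eta<1$, then $a_0=1$, and the graph of $k_*$ over $[1,\infty)$, in logarithms to base $\ell$, is $\Gamma$. If $\eta\ge1$, then $\ell=1$, all the $a_j$ coincide, and $k_*(u)=\max\{1,(u/a_0)^\gamma\}$. Part (a) follows in both cases.

By (2.3), $u=a_j$ corresponds to $x=a_{j+1}$, and (2.6) holds at that point. Both sides of (2.6) are multiples of the same power of $u$, because $\beta_{j+1}(2+\gamma_j)=\alpha(\beta_j+\gamma_j)$. The statement for $\psi_*$ follows edge by edge if $\eta<1$, and by letting $j\to\infty$ if $\eta\ge1$.

For (c) there are four cases.

- If $s\le s_0$, then $L=\ell$ and $a\le1$.
- If $s_0<s<s_\infty$, then (2.4) gives $\ell=n^{1/N}$, $a=\ell^x$ and $L=\ell^y$ for a point $(x,y)$ of $\Gamma$ with $x>0$.
- If $s_\infty\le s\le s^*$, then $L=(n/a_0^\alpha)^{\gamma/(2+\gamma)}$, since the logarithms of both sides are linear in $s$ and agree at the endpoints. Hence $(a/a_0)^2=n/(La_0^\alpha)=L^{2/\gamma}$.
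- If $s\ge s^*$, then $L=1$, $a_0^\alpha\ge n$ and $a\le a_0$.

In each case $k_*(a)=L$. For $s_0<s<s^*$ we have $\frac12<\nu<1$, and the cases above show that $a>a_0$ and $L>\ell$. Finally, $\log_n(n^{1/2}\eta)$ is at most $\frac12$ on $[s_0,s_\infty]$, and increases linearly to $1/\alpha$ on $[s_\infty,s^*]$. □

We shall also use the following consequence of Chernoff's bound. With probability tending to one, for every set $I$ of consecutive indices and every interval $J\subseteq\mathbb R$,

$$\tfrac12|I|P[e_1\in J]-C\log n\le\#\{i\in I:e_i\in J\}\le2|I|P[e_1\in J]+C\log n.\tag{2.7}$$

To see this, round the ends of $J$ to quantiles of order $j/n$ and take a union bound.

**3. The lower bound.** Given $\xi\in W_2^m$, write $\delta=\xi-\theta$ and $r_i=z_i-\xi(i)=e_i-\delta(i)$. Call $\xi$ *concordant* if there are numbers $F_i$, the forces, such that

$$\int\xi^{(m)}\phi^{(m)}=\sum_iF_i\phi(i)\ \text{ for all }\phi\in W_2^m,\qquad F_i\le F_l\ \text{ whenever }r_i<r_l.\tag{3.1}$$

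Every minimizer of (1.2) is concordant, with $F_i$ a fixed positive multiple of a subgradient of $\rho$ at the $i$th residual. The same is true if the first term of (1.2) is replaced by any finite, convex, permutation invariant function of the residuals, such as the rank dispersion of Jaeckel (1972). Indeed, the subgradient inequality applied to a transposition gives $(F_i-F_l)(r_i-r_l)\ge0$.

THEOREM 3.1. *Suppose Assumption 1 holds, $s_0<s<s^*$ and $\kappa>2q\nu(s)$. Then there are $\theta_n\in\Theta$ such that, when $\theta=\theta_n$, with probability tending to one every concordant $\xi$ satisfies $\|\xi-\theta_n\|_2^2>n^{-\kappa}$ in the original units.*

Fix a nonzero smooth function $\theta_0$ with compact support in $(0,1)$, such that $\theta_0(1-t)=-\theta_0(t)$, $|\theta_0|\le1$ and $\|\theta_0^{(q)}\|_2\le1$. By Lemma 2.2(c) we may fix $X=n^\zeta$ with $\frac12<\alpha\zeta<1$ and $n^{1/2}\eta=o(X)$.

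In the next two lemmas, $\theta$ vanishes outside $[0,L]$ and satisfies $|\theta|\le a$, and $\xi$ is any concordant function with $\int\delta^2\le n\eta^2$. The exceptional events depend only on the errors, so the conclusions hold for all such $\xi$ at once.

By (3.1), $\xi$ is a natural spline of degree $2m-1$, and $\xi^{(2m-1)}$ jumps by $(-1)^mF_i$ at $i$. Equivalence of norms for polynomials on unit intervals gives

$$\int\xi^2+\sum_i\{\xi(i)^2+\delta(i)^2+F_i^2\}\le Cn\eta^2.\tag{3.2}$$

In particular $\max|\delta(i)|=o(X)$. Define

$$\psi(y)=\max\{F_i:r_i\le\lfloor ny\rfloor/n\},\qquad \Psi(x)=\psi(x)-\psi(-x),\qquad f_i=F_i-\psi(0),$$

where an empty maximum is taken to be $\min F_i$. Then $\psi$ is a nondecreasing step function with jumps in $n^{-1}\mathbb Z$, and

$$\psi(r_i-1/n)\le F_i\le\psi(r_i+1/n),\qquad |f_i|\le\Psi(|r_i|+1/n).\tag{3.3}$$

Suppose that $\phi$ is smooth, with compact support in an interval $B\subseteq(0,n)$ of length at most $5k$, and that $|\phi^{(2m)}|\le Ck^{-2m}$ and $\sum\phi(i)=0$. Integration by parts in (3.1) gives

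$$\Big|\sum_iF_i\phi(i)\Big|=\Big|\sum_if_i\phi(i)\Big|\le Ck^{1/2-2m}\Big(\int_B\xi^2\Big)^{1/2}.\tag{3.4}$$

LEMMA 3.2. *For each $\epsilon>0$, with probability tending to one, $\Psi(x)\le n^\epsilon\psi_0(x)$ for $a_0\le x\le X$.*

PROOF. Let $C_1a_0\le x\le C_0X$, where $C_0$ is any constant and $C_1$ is large. By (2.7), at least $cnx^{-\alpha}$ errors exceed $3x$. By (3.2), at most $Cn\eta^2x^{-2}\le\frac12cnx^{-\alpha}$ indices have $|\delta(i)|>x$. Thus at least $\frac12cnx^{-\alpha}$ forces are at least $\psi(x)$, and (3.2) yields $\psi(x)\le C\eta x^{\alpha/2}$. The same argument bounds $-\psi(-x)$. By monotonicity,

$$\Psi(x)\le C\eta x^{\alpha/2},\qquad a_0\le x\le C_0X.\tag{3.5}$$

This proves the lemma if $\eta\ge1$.

Suppose now that $\eta<1$, so that $a_0=1$ and $\ell=\eta^{-2}\le n^{1/2}$. Let $Z$ be a positive power of $n$ with $Z^{10m}\le n^\epsilon$ and $Z^2\le nX^{-\alpha}$. Let $x\ge X$ be a constant multiple of $X$, and let $K$ be nonrandom with $Z^{10m}\eta\ell^{1/2-2m}\le K\le C\eta$. We show that, with probability tending to one,

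$$\Psi(y)\le Ky^{\alpha/2}\ \text{ on }[1,4x]\quad\text{implies}\quad\Psi(y)\le Z^{-1/5}Ky^{\alpha/2}\ \text{ on }[1,x].\tag{3.6}$$

Starting from (3.5), a bounded number of applications of (3.6) proves the lemma.

Let $b$ be the least positive integer for which $k=b^2$ satisfies $\eta k^{1/2-2m}\le K/Z$. Then $b\to\infty$, and

$$cK/Z\le\eta k^{1/2-2m}\le K/Z,\qquad k\eta^2\le Z^{-5}.\tag{3.7}$$

Divide the indices into blocks $B$ of length $k$, ignoring an incomplete last block. Divide each block into $b$ cells $I$ of length $b$. *Retain* a block if $|e_i|\le2x$ throughout it, which has probability at least $\frac12$. All sums below are over retained blocks and their cells. Write $\pi(y)=(1+|y|)^{-\alpha}$. For $|y|<4x$ we have $n\pi(y)\ge Z$. Summing over dyadic shells, the hypothesis of (3.6) gives

$$\int_{|y|<4x}\pi(y)^{1/2}\,d\psi(y)\lesssim K.\tag{3.8}$$

*Step 1: $\delta$ is small on most cells.* By (3.3), $|f_i|\le K(1+|r_i|)^{\alpha/2}$ in retained blocks. Hence (2.7) and (3.2) give $\sum f_i^2\lesssim nK^2$. At the integers $t$ of a cell $I$,

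$$\xi(t)=P(t)+\frac{(-1)^m}{(2m-1)!}\sum_{i\in I}f_i(t-i)_+^{2m-1},$$

where $P$ is a polynomial of degree at most $2m$. The constant $\psi(0)$ has been absorbed in $P$, since a sum of consecutive powers is a polynomial. Such polynomials satisfy $b\max_IP^2\le C\sum_IP(i)^2$, so that

$$b\max_I\xi(i)^2\le C\sum_I\xi(i)^2+Cb^{4m}\sum_If_i^2.$$

Put $\Delta_I=\max_I|\delta(i)|+1/n$. The contribution of $\theta$ to $\sum_Ib\Delta_I^2$ is at most $C(L+b)a^2\le Cn\eta^2$. By (3.7), $b^{4m}K^2\le CZ^2\eta^2$. Therefore

$$\sum_Ib\Delta_I^2\lesssim Z^2n\eta^2.\tag{3.9}$$

*Step 2: the forces may be replaced by $\psi(e_i)$.* Let $D_y$ be the set of retained $i$ with $|e_i-y|\le\Delta_I$, where $I$ is the cell containing $i$. By (3.3),

$$|F_i-\psi(e_i)|\le\int_{|y|<4x}1\{i\in D_y\}\,d\psi(y).$$

We claim that

$$\sum_B|D_y\cap B|^2\lesssim n\pi(y)/Z.\tag{3.10}$$

First consider the cells with $\Delta_I\le(1+|y|)/(Zb)$. The errors which they contribute lie in a fixed interval of probability at most $C\pi(y)/(Zb)$. Bound the sum of squares by the largest count times the total count. By (2.7), the result is at most

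$$C\{b\pi(y)/Z+\log n\}\{n\pi(y)/(Zb)+\log n\}\lesssim n\pi(y)/Z.$$

For any other cell, use (2.7) and $P[|e_1-y|\le\Delta]\le C\Delta/(1+|y|)$ to obtain

$$|D_y\cap I|\lesssim Zb\Delta_I/(1+|y|)\le Zb\Delta_I\,\pi(y)^{1/2}.$$

Each block has $b$ cells. By the Schwarz inequality, (3.9) and (3.7), these cells contribute $\lesssim Z^4k\eta^2n\pi(y)\le n\pi(y)/Z$. This proves (3.10).

Let $\phi_B$ be the translate of $\theta_0(\cdot/k)$ supported in $B$, so that $\sum\phi_B(i)=0$. By (3.4), (3.2) and (3.7), $\sum_B\{\sum_iF_i\phi_B(i)\}^2\le CnK^2/Z^2$. Minkowski's inequality, (3.10) and (3.8) now give

$$\sum_B\Big\{\sum_i\psi(e_i)\phi_B(i)\Big\}^2\lesssim nK^2/Z.\tag{3.11}$$

*Step 3: the left side of (3.11) measures a variance.* Let $e'$ have the law of $e_1$ given $|e_1|\le2x$. For $y\in n^{-1}\mathbb Z$ with $|y|\le2x$, put $V_B(y)=\sum_i\phi_B(i)1\{e_i\ge y\}$ if $B$ is retained, and $V_B(y)=0$ otherwise. Different blocks are independent, and

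$$E\sum_BV_B(y)V_B(y')=\Lambda\operatorname{Cov}(1\{e'\ge y\},1\{e'\ge y'\}),$$

where $\Lambda\ge cn$ does not depend on $y$ or $y'$. Also $\sum_BE|V_B(y)V_B(y')|\le Cn\{\pi(y)\pi(y')\}^{1/2}$. By Bernstein's inequality, except with probability smaller than any prescribed power of $1/n$,

$$|V_B(y)|\lesssim1+\{k\pi(y)\}^{1/2}\le2\{n\pi(y)/Z\}^{1/2}.$$

Truncate at this level, which changes the means negligibly since $|V_B|\le k$. Then apply Bernstein's inequality across blocks. There are only polynomially many pairs $(y,y')$. Hence, with probability tending to one, all the sums $\sum_BV_B(y)V_B(y')$ differ from their means by $\lesssim nZ^{-1/2}\{\pi(y)\pi(y')\}^{1/2}$.

Integrate against $d\psi(y)\,d\psi(y')$ over $(-2x,2x]^2$, and use (3.8) and (3.11). This gives $\operatorname{Var}\psi(e')\lesssim K^2Z^{-1/2}$, the variance being computed with $\psi$ held fixed. On the other hand, for $1\le y\le x$,

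$$\operatorname{Var}\psi(e')\ge P[e'\ge y]\,P[e'\le0]\,\{\psi(y)-\psi(0)\}^2\ge cy^{-\alpha}\{\psi(y)-\psi(0)\}^2,$$

and similarly for $-y$. Thus $\Psi(y)\lesssim Z^{-1/4}Ky^{\alpha/2}$, which proves (3.6). □

LEMMA 3.3. *For each $j\ge0$ and $\epsilon>0$, with probability tending to one, $\Psi(x)\le C_jn^\epsilon\psi_j(x)$ for $a_0\le x\le X$.*

PROOF. The case $j=0$ is Lemma 3.2. Assume the result for $j$, and let $C'$ be a large constant. For $x\le\max(a_{j+1},C'a_0)$ we have $\psi_j(x)\le C\psi_{j+1}(x)$, so there is nothing to prove. By monotonicity it suffices to treat the larger values of $x$ which have the form $2^{-t}X$, with $t$ an integer.

Define $u$ by $k_j(u)u^2=\eta^2x^\alpha$, and put $k=\lceil k_j(u)\rceil$. Then $u\ge a_j\ge a_0$ and $k_j(u)\ge1$. The ratio $k/x^\alpha\le2\eta^2/u^2$ is as small as we please. If $\eta<1$, this is because $\eta\to0$. If $\eta\ge1$, it is because $\eta\le a_0$ and $u/a_0$ is large when $C'$ is large.

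Divide the indices into blocks of length $5k$. Call a block *good* if some $i$ in its second fifth has $e_i>2x$, while the other indices $l$ in the block satisfy

$$|e_l|\le x/4,\qquad \sum_{l\ne i}|e_l|^{\alpha/2}\le C''k.$$

Since $E|e_1|^{\alpha/2}<\infty$, for large $C''$ the last two conditions hold together with probability at least $\frac12$. Different choices of $i$ give disjoint events, so a block is good with probability at least $ckx^{-\alpha}$. Now $nX^{-\alpha}$ is a positive power of $n$. Hence, with probability tending to one, there are at least $cnx^{-\alpha}$ good blocks for every $x$ under consideration.

By (3.2), some good block $B$ satisfies

$$\int_B\xi^2+\sum_{l\in B}\delta(l)^2\le C\eta^2x^\alpha\le Cku^2.$$

In this block $|\delta(l)|\le C\eta x^{\alpha/2}\le x/4$, if $C'$ is large. Thus $f_i\ge\psi(x)-\psi(0)$ by (3.3). For $l\ne i$, the induction hypothesis applies at $a_0+|e_l|+|\delta(l)|\le x$, and gives

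$$\sum_{l\ne i}|f_l|\le Cn^\epsilon\psi_j(u)\sum_{l\ne i}\big\{1+|e_l|^{\beta_j}+|\delta(l)/u|^{\beta_j}\big\}\le Cn^\epsilon k\psi_j(u).$$

Let $\phi_0$ be smooth and supported in $(-1,1)$, with $0\le\phi_0\le\phi_0(0)=1$. Apply (3.4) to

$$\phi(t)=\phi_0((t-i)/k)-\phi_0((t-i-2k)/k).$$

We obtain

$$f_i\le Ck^{1-2m}u+\sum_{l\ne i}|f_l|\le Cn^\epsilon k_j(u)\psi_j(u)=Cn^\epsilon\psi_{j+1}(x),$$

by (2.5) and (2.6). Large negative errors give the same bound for $\psi(0)-\psi(-x)$. □

PROOF OF THEOREM 3.1. Fix $\epsilon_0$ with $0<\epsilon_0<1-\nu$ and $2q\epsilon_0<\kappa-2q\nu$. Put $L'=\lceil Ln^{-\epsilon_0}\rceil$ and $Y=L/L'$, and let

$$\theta(t)=aY^{1/2-q}\,\theta_0(t/L').$$

Then $\theta\in\Theta$ and $\int\theta^2=cn\eta^2Y^{-2q}$. It suffices to show that, for a small constant $c_0$, no concordant $\xi$ has $\int\delta^2\le c_0\int\theta^2$.

Suppose that one does. Take $\phi=\theta$ in (3.1). Since $\sum\theta(i)=0$ and $c_0$ is small,

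$$\sum_if_i\theta(i)=\int(\theta^{(m)})^2+(-1)^m\int\delta\,\theta^{(2m)}\ge\frac12\int(\theta^{(m)})^2.$$

By Lemma 2.2(c), $aL^{-2m}=\psi_*(a)$. Therefore

$$\sum_{i\le L'}|f_i|\ge cL'\psi_*(a)Y^{2m-q+1/2}\ge cL'\psi_*(a)Y^{3/2}.\tag{3.12}$$

Choose a fixed $j$ with $\psi_j(a)\le Y^{1/4}\psi_*(a)$. If $\eta<1$, some fixed $j$ has $\psi_j(a)=\psi_*(a)$. If $\eta\ge1$, the ratio is $(a/a_0)^{\beta_j-\beta}$, so any large $j$ will do.

With probability tending to one, the errors with $i\le L'$ satisfy $|e_i|\le X/2$ and $\sum|e_i|^{\alpha/2}\le L'\log n$. Also $a_0\le a=o(X)$ and $\sum\delta(i)^2\le CL'Ya^2$. Lemma 3.3 with $\epsilon=\epsilon_0/4$ now gives

$$\sum_{i\le L'}|f_i|\le Cn^\epsilon\sum_{i\le L'}\psi_j(a_0+|e_i|+|\delta(i)|)\lesssim n^\epsilon L'\psi_j(a)Y^{1/2}\lesssim L'\psi_*(a)Y.$$

This contradicts (3.12). □

**4. A loss which attains the bound.** Let $\rho_*(x)=2\int_0^x\psi_*$. This is a strictly convex, even function.

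THEOREM 4.1. *Suppose Assumption 1 holds and $s\ge0$. Let $\hat\theta$ minimize (1.2) with $\rho(x)=\rho_*(x/\sigma)$ and $\lambda=\sigma^{-2}n^{-2m}$. Then, with probability tending to one uniformly over $\Theta$, we have $\|\hat\theta-\theta\|_2^2\lesssim n^{-2q\nu(s)}$ in the original units.*

The next lemma provides a one-sided substitute for Cox's linearization.

LEMMA 4.2. *Let $\psi$ be odd and nondecreasing, concave on $[0,\infty)$ and linear on $[0,1]$. Put $\Phi(x)=x\psi(x)$. Then for all real $e,d,\delta$,*

$$\psi(e+d-\delta)\,\delta\le\psi(e)\,\delta-\tfrac18\,1\{|e|\le\tfrac12\}\,\Phi(\delta)+13\,\Phi(d).\tag{4.1}$$

PROOF. If $|\delta|<2|d|$, use $|\psi(x)-\psi(x')|\le2\psi(|x-x'|)$, $\psi(3|d|)\le3\psi(|d|)$ and $\Phi(\delta)\le4\Phi(d)$.

Otherwise we may assume $\delta\ge0$, and then $v=\delta-d\ge\delta/2$. The difference $\psi(e)-\psi(e-v)$ is nonnegative, and it suffices to show that it is at least $\psi(v)/4$ when $|e|\le\frac12$. It equals $\psi(v)$ for $v\le\frac12$, and is at least $\psi(\frac12)$ for $v\ge\frac12$. This settles the case $v\le1$. For $v\ge1$ it is also at least $\psi(v-\frac12)-\psi(\frac12)$, and we average the last two bounds. □

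We shall test the variational equation against a weighted multiple of the error, in the manner of Agmon (1982). The weight is built from the error itself by a Whitney decomposition (Stein, 1970, Chapter VI).

PROOF OF THEOREM 4.1. In the rescaled units, the variational equation is

$$\int\hat\theta^{(m)}\phi^{(m)}=\sum_i\psi_*(z_i-\hat\theta(i))\,\phi(i),\qquad\phi\in W_2^m.\tag{4.2}$$

Join Taylor polynomials of $\theta$ of degree $q-1$, on intervals of length comparable to $L$, by a smooth partition of unity. This gives $g\in W_2^m$ such that, with $d_i=\theta(i)-g(i)$,

$$\int(\theta-g)^2+\sum_id_i^2+L^{2m}\int(g^{(m)})^2\le Cn\eta^2.\tag{4.3}$$

In this proof $\delta=\hat\theta-g$. We must show that $\int\delta^2\lesssim n\eta^2$.

*Step 1: the weight.* Put $Z=(\log n)^2$ and

$$R(t)=\max_{0\le t'\le n}\{Zk_*(|\delta(t')|)-|t-t'|\}.$$

Then $R\ge Z\ell$, and $R$ has Lipschitz constant $1$. Partition $(0,n]$ into the maximal dyadic subintervals $Q$ satisfying $|Q|\le R_Q$, where $R_Q=\inf_QR$. On $Q$ we have $R\le2R_Q$. If $Q$ is *proper*, meaning $Q\ne(0,n]$, then maximality gives $R\le4|Q|$ on its closure. Adjacent intervals therefore have lengths within a factor $4$ of each other.

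Put $\omega_Q=R_Q^{2m}$. Let $\omega=\sum_Q\omega_Q\phi_Q$, where $\phi_Q\ge0$ is a scaled smooth cutoff equal to $1$ on $Q$ and vanishing at distance $|Q|/5$ from $Q$. Then, on $Q$,

$$\omega\ge\omega_Q,\qquad|\omega^{(j)}|\le C\omega_Q|Q|^{-j}\quad(0\le j\le m),$$

and $\omega$ is constant if the partition is trivial. Define

$$\mathscr E_Q=\int_Q\delta^2+\omega_Q\int_Q(\delta^{(m)})^2,\qquad\mathscr E=\sum_Q\mathscr E_Q.$$

As $\omega_Q\ge|Q|^{2m}$, Sobolev's inequality gives

$$\sup_Q|\delta|+\int_Q|\delta'|\le C(\mathscr E_Q/|Q|)^{1/2}.\tag{4.4}$$

Let $Z_1\ge4Z$ be a power of $\log n$, to be chosen in Step 3. Call $Q$ *small* if $R_Q<Z_1\ell$, and *large* otherwise. Small intervals are proper. For large $Q$, define $u_Q>a_0$ by $Zk_*(u_Q)=R_Q$, so that $\omega_Q=Z^{2m}u_Q/\psi_*(u_Q)$. We claim that

$$\sum_{Q\text{ large}}|Q|u_Q^2\le C\mathscr E.\tag{4.5}$$

To prove this, take $t\in Q$, and let $t'$ attain the maximum defining $R(t)$. Let $Q'$ be an interval of the partition whose closure contains $t'$. Then $|\delta(t')|\ge u_Q$, so $u_Q^2\le C\mathscr E_{Q'}/|Q'|$ by (4.4). This suffices for the trivial partition. Otherwise,

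$$|Q|+|t-t'|\le R(t)+|t-t'|\le R(t')\le4|Q'|.$$

Hence the intervals $Q$ assigned to a given $Q'$ have total length at most $9|Q'|$, and (4.5) follows.

*Step 2: the energy inequality.* Let $\chi_i=1\{|e_i|\le\frac12\}$ and $\Phi(x)=x\psi_*(x)$. Since $Zk_*(|\delta|)\le2R_Q$ on $Q$, we have $\omega\Phi(\delta)\ge(Z/2)^{2m}\delta^2$. Take $\phi=\omega\delta$ in (4.2), and apply (4.1), to obtain

$$\int\delta^{(m)}(\omega\delta)^{(m)}+cZ^{2m}\sum_i\chi_i\delta(i)^2\le T_1+T_2+T_3,\tag{4.6}$$

where

$$T_1=\sum_i\psi_*(e_i)\omega(i)\delta(i),\qquad T_2=13\sum_i\omega(i)\Phi(d_i),\qquad T_3=\Big|\int g^{(m)}(\omega\delta)^{(m)}\Big|.$$

Write $\|\cdot\|_Q$ for the $L^2$ norm on $Q$. For $j<m$ we have the interpolation inequality $|Q|^j\|\delta^{(j)}\|_Q\le\epsilon|Q|^m\|\delta^{(m)}\|_Q+C_\epsilon\|\delta\|_Q$. Together with Leibniz's rule, it gives

$$\|(\omega\delta)^{(m)}-\omega\delta^{(m)}\|_Q\le\tfrac14\omega_Q\|\delta^{(m)}\|_Q+C\omega_Q^{1/2}\|\delta\|_Q.\tag{4.7}$$

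The first term of (4.6) is therefore at least $\frac12\sum_Q\omega_Q\|\delta^{(m)}\|_Q^2-C\int\delta^2$.

By (2.7), every interval of length $h_0=C\log n$ in $[0,n]$ contains an $i$ with $\chi_i=1$. Cut $[0,n]$ into pieces of length between $2mh_0$ and $4mh_0$. In each piece, interpolate $\delta$ at $m$ such points which are at least $h_0$ apart. This yields

$$\int\delta^2\le Ch_0\sum_i\chi_i\delta(i)^2+Ch_0^{2m}\int(\delta^{(m)})^2.$$

Since $\omega_Q\ge Z^{2m}$ and $h_0=o(Z)$, the left side of (4.6) is at least $\mathscr E/4$.

*Step 3: the noise.* Let $M_Q$ be the largest absolute partial sum of the $\psi_*(e_i)$, $i\in Q$. Summation by parts and (4.4) give

$$|T_1|\le C\mathscr E^{1/2}\Big(\sum_Q\omega_Q^2M_Q^2/|Q|\Big)^{1/2}.\tag{4.8}$$

Bound $\psi_*$ by $\psi_0$ up to $a_1$, and by $\psi_1$ beyond. As $\beta_1<\alpha/2$, we find

$$v:=E\psi_*(e_1)^2\lesssim\eta^2\ell^{1-4m}\le\psi_*(a_0)^2.$$

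By Doob's inequality, the sum of $M_Q^2$ over all dyadic intervals of a given length has mean at most $4nv$. Hence the small intervals contribute to the sum in (4.8) no more than a variable, depending only on the errors, whose mean is $\lesssim\ell^{4m-1}nv\lesssim n\eta^2$.

Next consider a dyadic length $h\ge Z_1\ell/4$. Put $k=h/Z$, and define $u\ge a_0$, $x$ and $\tau_h$ by

$$k_*(u)=k,\qquad ku^2=\eta^2x^\alpha,\qquad\tau_h=Z^{-2m}k\psi_*(u)=Z^{-2m}\psi_*(x).$$

The last equality is Lemma 2.2(b). If $Q$ is large with $|Q|=h$, then $u_Q\ge u$. If in addition $M_Q\le\tau_h$, then

$$\omega_Q^2M_Q^2/|Q|\le Z^{-2}|Q|u_Q^2.$$

By (4.5), these intervals contribute at most $CZ^{-2}\mathscr E$.

Since $k^2v\lesssim\tau_h^2$, we may choose $Z_1$ so large that $\tau_h^2\ge hv(\log n)^2$ for all these $h$. By Kolmogorov's inequality, $M_{(0,n]}\le\tau_n$ with probability tending to one. Thus only proper intervals remain, and for them $\omega_Q\le Ch^{2m}$.

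Split $\psi_*(e_i)$ into two symmetric variables, according as its absolute value does or does not exceed $\tau_h/Z$. By the maximal form of Bernstein's inequality, with probability tending to one the bounded parts have partial sums at most $\tau_h/2$ in absolute value, in all dyadic intervals of all these lengths. Then $M_Q>\tau_h$ implies $M_Q\le2M_Q'$, where $M_Q'$ is formed from the other parts.

By Lemma 2.2(a), $|\psi_*(e_i)|>\tau_h/Z$ implies $|e_i|\ge xZ^{-(2m+1)/\beta}$. Also $\psi_*(y)\le\psi_*(x)(y/x)^{\beta_1}$ for $y\ge x$. Doob's inequality therefore gives

$$EM_Q'^2\lesssim h\,\psi_*(x)^2x^{-\alpha}=h\,\eta^2k^{1-4m}.$$

Multiply by $h^{4m-1}$, and sum over the $n/h$ intervals of length $h$ and over $h$. The result is $\lesssim n\eta^2$. By Markov's inequality, with probability tending to one,

$$|T_1|\le CZ^{-1}\mathscr E+C(\log n)^C(n\eta^2\mathscr E)^{1/2}.\tag{4.9}$$

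*Step 4: the bias.* On a small interval, $\omega_Q\Phi(d_i)\lesssim d_i^2$. On a large one,

$$\omega_Q\Phi(d_i)=Z^{2m}|d_i|\,\psi_*(|d_i|)\,u_Q/\psi_*(u_Q)\le Z^{2m}(d_i^2+|d_i|u_Q).$$

Thus $T_2\lesssim n\eta^2+(n\eta^2\mathscr E)^{1/2}$, by (4.3) and (4.5).

Put $H=\max\{1,\mathscr E/(n\eta^2)\}$. If $Q$ is small, or if $u_Q\le a$, then $\omega_Q\lesssim L^{2m}$, because $\ell\le k_*(a)=L$. Otherwise $|Q|\ge L$, and (4.5) gives $u_Q^2\le CHa^2$. In that case

$$\omega_Q\le Z^{2m}(u_Q/a)L^{2m}\lesssim H^{1/2}L^{2m}.$$

By (4.7) and (4.3),

$$T_3\le C\Big\{\max_Q\omega_Q\int(g^{(m)})^2\Big\}^{1/2}\mathscr E^{1/2}\lesssim H^{3/4}n\eta^2.$$

Insert these bounds and (4.9) in (4.6). We get $H\lesssim H^{3/4}$, and so $H\lesssim1$. All the events used depend only on the errors, so the bound is uniform over $\Theta$. □

REMARK. For $s\ge s_\infty$ the loss $\rho_*$ is quadratic on $[-a_0,a_0]$. Outside this interval it is a multiple of $|x|^{1+\beta}$ plus a constant. For $s_0<s<s_\infty$ its score passes through the powers $1,\beta_0,\beta_1,\ldots$ in turn.

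**5. Comparison with unrestricted estimates.** It remains to show that the slower rate is not forced by the errors. For this we use local polynomial $M$-estimates (compare Tsybakov, 1986).

PROPOSITION 5.1. *Under Assumption 1, the class of all estimates has exponent $2q\nu^\circ(s)$.*

PROOF. Work first in the rescaled units. Put $k=\lceil n^{1-\nu^\circ}(\log n)^3\rceil$, and divide $(0,n]$ into blocks of between $k$ and $2k$ knots. On each block, fit a polynomial of degree less than $q$ using Huber's score $\psi(x)=\max\{-1,\min(x,1)\}$.

On a given block $B$, let $g$ be a Taylor polynomial of $\theta$ of degree $q-1$, and let $\delta$ be the fit minus $g$. Put $T=\sup_B|\delta|$ and $D=\sup_B|\theta-g|$. Since $\delta$ is a polynomial, $\int_B|\delta'|\le CT$, and $|\delta|\ge T/2$ on a subinterval of length $ck$. By (2.7), that subinterval contains at least $c'k$ indices with $|e_i|\le\frac12$. With probability tending to one, the partial sums of the $\psi(e_i)$ are at most $k^{1/2}\log n$ in absolute value in all blocks. Test the estimating equation against $\delta$, and apply (4.1), to get

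$$\min(T^2,T)\le CTk^{-1/2}\log n+C\min(D^2,D).$$

Hence $T^2\le C\{k^{-1}(\log n)^2+D^2\}$, where $D^2\le Ck^{2q-1}\int_B(\theta^{(q)})^2$. In the original units, the total squared error is $\lesssim\sigma^2/k+(k/n)^{2q}\lesssim n^{-2q\nu^\circ}$.

The converse is standard. For $s<q$, put $J=\lceil n^{\nu^\circ}\rceil$, and consider the functions

$$cJ^{-q}\sum_{j=0}^{J-1}\pm\,\theta_0(Jt-j).$$

They lie in $\Theta$. As the Fisher information is finite, changing one sign moves the law of the data by a squared Hellinger distance of at most $Cc^2nJ^{-2q-1}\sigma^{-2}\le Cc^2$. Take $c$ small. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimate misses a fixed fraction of the signs with probability bounded away from zero, for some choice of signs. Its squared error is then at least $c'J^{-2q}$. For $s\ge q$, take $J=n$. The functions then vanish at all the knots, and cannot be distinguished. □

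PROOF OF THEOREM 2.1. Part (a) is Proposition 5.1.

The inequality $\nu<\nu^\circ$ is equivalent to $L>\max(1,\eta^{-2})$. This holds for $s_0<s<s^*$ by Lemma 2.2(c), and elsewhere $\nu=\nu^\circ$ by definition. In particular there is a corner at $s_0$. There is one at each later $s_j$, because $\gamma_{j-1}\ne\gamma_j$ and the map (2.4) is projective and invertible. This proves (c).

In (b), Theorem 4.1 shows that the exponent is at least $2q\nu(s)$. The reverse inequality follows from Theorem 3.1 when $s_0<s<s^*$, and from (a) otherwise. □

REMARKS. (1) Theorem 3.1 uses only concordance. Part (b) therefore remains true for the larger class in which the data term of (1.2) is any finite, convex, permutation invariant function of the residuals.

(2) Let $q=m$, and take a fixed smooth, bounded, odd, strictly increasing score, scaled by $\sigma$. Cox's linear spline is then fitted to pseudo data whose errors have variance of order $\sigma^2$. For $s\le m$ it attains (1.3) with $\lambda=n^{-2m(2s+1)/(2m+1)}$, and this $\lambda$ equals $n^{-m}$ at $s=s_0$. For $s_0<s\le m$, Theorem 3.1 shows that the $M$-type spline is worse by a power of $n$, and so cannot be close to its linearization. Thus the power of $\lambda$ in the condition $n\lambda^{1/m}\to\infty$ cannot be lowered if the linearization is to hold uniformly in $\sigma$ and over $\Theta$.

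REFERENCES

AGMON, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton Univ. Press.

CHEN, S., KOEHLER, F., MOITRA, A. and YAU, M. (2020). Online and distribution-free robustness: regression and contextual bandits with Huber contamination. arXiv:2010.04157.

COMPTON, S. and SCHRAMM, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

COX, D. D. (1983). Asymptotics for $M$-type smoothing splines. *Ann. Statist.* **11** 530–551.

CUNNINGHAM, J. K., EUBANK, R. L. and HSING, T. (1991). $M$-type smoothing splines with auxiliary scale estimation. *Comput. Statist. Data Anal.* **11** 43–51.

HOHAGE, T. and WERNER, F. (2014). Convergence rates for inverse problems with impulsive noise. *SIAM J. Numer. Anal.* **52** 1203–1221.

HUBER, P. J. (1979). Robust smoothing. In *Robustness in Statistics*, ed. Launer and Wilkinson. Academic, New York.

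JAECKEL, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.* **43** 1449–1458.

KALOGRIDIS, I. (2022). Asymptotics for $M$-type smoothing splines with non-smooth objective functions. *TEST* **31** 373–389.

KALOGRIDIS, I. (2026). Generalized nonparametric regression in reproducing kernel Hilbert spaces: consistency and rates of convergence. arXiv:2606.22993.

RAGOZIN, D. L. (1983). Error bounds for derivative estimates based on spline smoothing of exact or noisy data. *J. Approx. Theory* **37** 335–355.

STEIN, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton Univ. Press.

TSYBAKOV, A. B. (1986). Robust reconstruction of functions by the local-approximation method. *Problems Inform. Transmission* **22** 133–146.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

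VAN DE GEER, S. (2002). $M$-estimation using penalties or sieves. *J. Statist. Plann. Inference* **108** 55–69.
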